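# Colors Instead of Paths: A Short Proof of the Identifiability Condition in Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Learning to Rank (ULTR) separates relevance from bias by factorizing click probabilities. Chen et al. (2024) showed that the factorization determines relevance up to scale exactly when the *identifiability graph* of the dataset is connected. Their proof has two parts: it propagates a ratio along paths, and then constructs and verifies a counterexample. We replace both parts by one reversible argument of a few lines. An exact fit of the clicks is the same thing as a coloring of the graph in which adjacent nodes have equal colors, and the fit recovers relevance exactly when only one color is used. The proof relies on no earlier result. We also determine what happens when probabilities equal 0 or 1, where the statement needs qualification.

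## 1. Introduction

A click reflects both the quality of a document and the way it was displayed. ULTR (Joachims et al., 2017) separates the two effects through the **examination hypothesis**:

$$P(\text{click})=\text{relevance}(\text{ranking features})\cdot\text{observation}(\text{bias factors}).$$

Only the product is visible in a click log, so a perfect click predictor can still be a poor ranker (Oosterhuis, 2022).

**Example 1.** Two documents are always shown in positions 1 and 2 respectively, with click probabilities $1/2$ and $1/4$. Relevances $(1/2,1/4)$ with observation probabilities $(1,1)$ explain these data. So do relevances $(1/2,1)$ with observation probabilities $(1,1/4)$. The two explanations give opposite rankings.

Chen et al. (2024) proved that relevance is determined up to scale if and only if a graph on the bias factors is connected. They treat the two directions by different arguments. We ask: *can one argument give both?*

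Our approach is to read the fitting equation as a *definition* of the ranking model in terms of the observation model. The edges of the graph are exactly the conditions for this definition to be unambiguous. Our contributions are:

1. A self-contained proof of both directions at once, with no path calculation, no partition of the dataset and no case analysis (§3, Appendix A.1).
2. As by-products, the exact conditions for models capped at 1 and for models that may vanish (§4). The main proof does not depend on them.

The ingredients are elementary and have precedents, which we credit in §5.

## 2. Preliminaries

Let $\mathcal X$ be the set of ranking features, $\mathcal T$ the set of bias factors, and $\mathcal D\subseteq\mathcal X\times\mathcal T$ a finite nonempty dataset. As in Chen et al. (2024), every feature and every bias factor occurs in $\mathcal D$. The click probability of $(x,t)\in\mathcal D$ is $r(x)o(t)$, where $r$ is the true relevance and $o$ is the true observation probability. We call a pair of functions $(r',o')$ a **fit** if

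$$r(x)\,o(t)=r'(x)\,o'(t)\qquad\text{for all }(x,t)\in\mathcal D. \tag{1}$$

Unless stated otherwise, all four functions are positive and fits have no further constraint. This is the setting of the original proof, which takes $r$ and $r'$ nonzero, divides by $o$, and rescales by arbitrary positive numbers.

A graph is **disconnected** if it has a **split**: a partition of its nodes into two or more nonempty classes with no edge between different classes. This standard definition agrees with the one by paths. Indeed, a path cannot leave its class, and if some node is unreachable from a given node, then the reachable and the unreachable nodes form a split.

## 3. Identifiability

The following definition and theorem are due to Chen et al. (2024). Our proof is in Appendix A.1.

**Definition 1** (Identifiability). Relevance is *identifiable* if every fit $(r',o')$ satisfies $r=Cr'$ for some constant $C>0$.

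**Theorem 1** (**Main result:** connectivity criterion). *Let the identifiability graph $G$ have node set $\mathcal T$, with $s$ and $t$ adjacent when $(x,s),(x,t)\in\mathcal D$ for some feature $x$. Then relevance is identifiable if and only if $G$ is connected.*

**Remark 1.** The proof gives node $t$ the "color" $o'(t)/o(t)$. It shows that the colorings obtained from fits are exactly those in which adjacent nodes agree. Thus it also lists all fits: choose one number $\lambda_k>0$ for each component $k$ of $G$, and put

$$o'=\lambda_k\,o,\qquad r'=r/\lambda_k \tag{2}$$

on the bias factors of that component and on the features that occur with them.

**Remark 2.** We prove the theorem for each fixed truth $(r,o)$, so it also holds if Definition 1 is required for all truths. Under the latter reading, one may further confine all four functions to $(0,1]$. The proof applies to this version too, because every positive number is a ratio of two numbers in $(0,1]$.

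**Comparison with the original proof.** Both proofs start from the ratios $r/r'$ and $o'/o$. The table shows what happens to each later step.

| Direction | Step in Chen et al. (2024) | In our proof |
|---|---|---|
| If | Compare ratios across an edge | Kept, as an equivalence that serves both directions |
| If | Choose a path and chain the equalities | Replaced by taking level sets |
| If | Pass from bias factors to features | Kept, and serves both directions |
| Only if | Divide the graph and choose two scales | Kept, as numbering the classes |
| Only if | Divide the dataset and the features | Not needed |
| Only if | Show that the two feature sets are disjoint | Not needed |
| Only if | Define both models piecewise | Not needed |
| Only if | Check the clicks in two cases, then non-proportionality | Not needed |

## 4. Dealing with boundary values

The conventions of §2 cannot simply be dropped. We describe what changes at each end of $[0,1]$.

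### 4.1. Probabilities equal to one

A rescaled model may take values above 1. If the truth is fixed and fits must be probabilities, there is one exceptional situation (proof in Appendix A.2).

**Proposition 1** (Capped models). *Fix $r,o$ with values in $(0,1]$, and admit only fits with values in $(0,1]$. Relevance is identifiable if and only if $G$ is connected, or every component has both a bias factor with $o(t)=1$ and an associated feature with $r(x)=1$.*

**Remark 3.** In particular, Theorem 1 holds unchanged for capped models whenever $r<1$ everywhere or $o<1$ everywhere.

### 4.2. Probabilities equal to zero

A feature that is never clicked can create an edge that carries no information.

**Example 2.** Let $\mathcal D=\{(a,1),(z,1),(z,2),(b,2)\}$, so that $G$ is connected. List the features in the order $a,z,b$. The pairs

$$r=(\tfrac12,0,\tfrac12),\quad o=(\tfrac12,\tfrac12)\qquad\text{and}\qquad r'=(1,0,\tfrac12),\quad o'=(\tfrac14,\tfrac12)$$

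give the same click probabilities, but $r$ and $r'$ are not proportional.

Let $\mathcal D_+$ consist of the records with $r(x)o(t)>0$. Write $\mathcal X_+$, $\mathcal T_+$ and $G_+$ for its features, bias factors and identifiability graph. The following statement is proved in Appendix A.3.

**Proposition 2** (Vanishing models). *Allow the truth and the fits to be nonnegative, and suppose $\mathcal D_+\ne\varnothing$. Relevance is identifiable if and only if $G_+$ is connected and every feature occurs in $\mathcal D$ with some bias factor in $\mathcal T_+$.*

## 5. Related work

**Relevance recovery in ULTR.** The closest work is Chen et al. (2024), from which we take the theorem and the two ratios. Hager et al. (2025) carry its graph reasoning over to additive two-tower models and extend it to overlapping feature distributions.

**Rank-one completion.** Equation (1) describes a partially observed rank-one matrix, for which the connectivity criterion is older. Candès and Recht (2009) obtain necessity by changing signs on one component. Király and Tomioka (2012) treat generic matrices, using vanishing minors for sufficiency and a dimension count for necessity. Hadwin et al. (2006) allow zero entries; see also Kubjas and Metsälampi (2026, Lemma 3.3). Proposition 2 is a variant of their criterion in which only one factor must be recovered.

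Eliminating one factor is also a known device. Zhang et al. (2026, Theorem 2.3) use it to reduce completion to a linear system, although they quote the connectivity criterion from earlier work and do not derive it from that system.

**Connected designs and common functions.** After taking logarithms, Theorem 1 becomes the classical connectedness criterion for block designs, with $G$ as the concurrence graph. Bailey and Cameron (2011) present this through graph Laplacians. Hardy et al. (2026, Lemma E.1) give a brief path proof of the sufficient direction for additive models. The link between solutions of $f(x)=g(t)$ and components of a support graph underlies the common information of Gács and Körner (1973), and our coloring viewpoint is an instance of that idea.

## 6. Conclusions

Exact click fits correspond to colorings of the identifiability graph in which adjacent nodes agree. Since the correspondence is reversible, it proves necessity and sufficiency together.

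**Limitations.** The original proof is already elementary. Our gain is the removal of its two-part structure and bookkeeping, and we claim no new criterion or general technique. Like the original theorem, the argument concerns exact click probabilities and does not address sampling error.

## Appendix A. Theoretical results

### A.1. Proof for Theorem 1

Put $f=r/r'$ and $g=o'/o$. As $(r',o')$ ranges over all pairs of positive functions, so does $(f,g)$. The conclusion of Definition 1 says that $f$ is constant, and (1) says that

$$f(x)=g(t)\qquad\text{for all }(x,t)\in\mathcal D.$$

Given $g$, read this as the definition of $f$. It is unambiguous exactly when bias factors sharing a feature have the same value of $g$, that is, when $g$ agrees on adjacent nodes. In that case $f$ and $g$ take the same set of values, since every $x$ and every $t$ occurs in $\mathcal D$. Hence

$$
\begin{aligned}
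\text{relevance is not identifiable}
&\iff \text{some nonconstant } g>0 \text{ agrees on adjacent nodes}\\
&\iff G\text{ is disconnected}.
\end{aligned}
$$

The last equivalence holds because the level sets of such a $g$ form a split, and numbering the classes of a split $1,2,\dots$ gives such a $g$. ∎

### A.2. Proof for Proposition 1

Let $R_k$ and $O_k$ be the largest values of $r$ and $o$ associated with component $k$. The fit (2) has values in $(0,1]$ exactly when $\lambda_k\in[R_k,1/O_k]$ for every $k$. It satisfies $r=Cr'$ for some $C$ exactly when the $\lambda_k$ are all equal.

Each of these intervals contains 1. So unequal choices exist exactly when there are at least two components and some interval differs from $\{1\}$. Finally, the $k$-th interval is $\{1\}$ exactly when $R_k=O_k=1$. ∎

### A.3. Proof for Proposition 2

Suppose a feature $x_0$ occurs with no bias factor in $\mathcal T_+$. Let $o'=o$ on $\mathcal T_+$ and $o'=0$ elsewhere. Let $r'=r$ away from $x_0$, and choose $r'(x_0)\in\{0,1\}$ so that exactly one of $r(x_0)$ and $r'(x_0)$ is zero. Records with $t\in\mathcal T_+$ are unaffected, and all other records have click probability zero under both models. This is a fit with $r\neq Cr'$ for every $C>0$.

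Now suppose every feature occurs with a bias factor in $\mathcal T_+$. Every fit, including the truth, is positive on $\mathcal X_+$ and $\mathcal T_+$. Its relevance therefore vanishes outside $\mathcal X_+$, since each such feature has a zero-probability record with a bias factor in $\mathcal T_+$. Conversely, every positive fit on $\mathcal D_+$ extends by zero to a fit on $\mathcal D$, because $\mathcal D\cap(\mathcal X_+\times\mathcal T_+)=\mathcal D_+$. Identifiability on $\mathcal D$ is thus equivalent to identifiability on $\mathcal D_+$, and Theorem 1 applies. ∎
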